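# Differentially Private Distance-Sensitive Set Representations with Optimal Low-Error Privacy in Every Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance-sensitive representation of a set $S$ in a metric space accepts queries within distance $r$ of $S$ and rejects those farther than $cr$, each with error at most $\alpha<1/2$. Cesaretti showed that a partition of width at most $(c-1)r$ and straddle number $\kappa$ yields such a representation with privacy parameter $\varepsilon=\ln(2\kappa/\alpha)$. He asked whether $\kappa$ must appear for arbitrary mechanisms.

We replace $\kappa$ by a linear-programming relaxation $\kappa^*\le\kappa$, the *fractional straddle number*. Whenever $\kappa^*$ is finite, we give a purely private mechanism with $\varepsilon=\ln(\kappa^*(1-\alpha)/\alpha)$ for sets of every size. At low error this is exactly optimal: in every metric space, the best $\varepsilon$ over all pure mechanisms satisfies $\alpha e^{\varepsilon}\to\kappa^*$ as $\alpha\to0$. In every $d$-dimensional normed space, $\kappa^*=(\frac{c+1}{c-1})^d$. With shared randomness and an additive $\delta$ in both privacy and error, a set of $k$ points takes $(k+2)\log_2(\kappa^*/\alpha)+O(\log(2/\delta))$ bits.

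At constant error $\kappa^*$ need not be optimal. For that regime we prove a spectral lower bound against all mechanisms that handle large sets. It gives a dichotomy for infinite connected graphs of bounded degree, with $\alpha$ fixed and $k$ unbounded. If the graph has Yu's property A, then at every radius the optimal $\varepsilon$ tends to that of randomized response as $c\to\infty$. Otherwise it grows linearly in $r$, however large $c$ is.

**Keywords:** differential privacy, distance-sensitive filters, fractional covers, Harris inequality, property A.

## 1 Introduction

A Bloom filter is a short summary of a set that answers membership queries with small error. Its *distance-sensitive* version [19, 13] answers proximity queries in a metric space $U$. It should accept $q$ when some stored point is within distance $r$, and reject $q$ when all stored points are farther than $cr$. If the points are locations or biometric records, the summary should also be differentially private. We ask how small the privacy parameter $\varepsilon$ can be at error $\alpha$.

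For exact membership, Patel, Persiano, Seo and Yeo [23] showed that the answer is $\ln\frac{1-\alpha}{\alpha}$, the value of randomized response. For general metrics, Cesaretti [7, Theorem 3.7] partitions $U$ into cells of diameter at most $(c-1)r$ and privately stores the occupied cells. If an $r$-ball meets at most $\kappa$ cells, this gives $\varepsilon=\ln(2\kappa/\alpha)$. The main question left open there is whether the *straddle number* $\kappa$ is a cost of the problem or only of the construction.

### 1.1 The obstacles

It is natural to replace the partition by a weighted family of overlapping sets, and let each point hide a random one of its sets among independent noise sets. But the likelihood ratio is then a sum over all released sets that the point could have chosen, and it can be far too large. Rounding the family back to a partition also loses. In $\mathbb R^d$ every partition into uniformly bounded cells has $\kappa\ge d+1$ [25], while our fractional parameter tends to $1$ as $c$ grows.

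For lower bounds, the difficulty is that an arbitrary mechanism has no cells to count. The per-query lower bounds of [7] either assume a partition or do not detect $\kappa$.

### 1.2 Our approach: conditioning the noise

Call a set $R$ *admissible* for $u$ if $B(u,r)\subseteq R\subseteq B(u,cr)$. A *fractional cover* assigns weights to sets so that the sets admissible for each point have total weight at least $1$. The number $\kappa^*$ is the least achievable bound on the total weight containing any one point.

Our mechanism draws independent noise sets according to these weights, *conditioned* on containing an admissible set for each retained data point. Adding a point imposes one more increasing event. By the Harris inequality, the earlier conditions can only make that event more likely. The likelihood ratio is therefore bounded, however the sets overlap.

Conversely, at low error, the connected components of the set that any mechanism accepts on the empty input define a fractional cover.

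### 1.3 Results

Table 1 lists the results.

**The optimal privacy parameter (Section 3).** If $\kappa^*<\infty$, then $\varepsilon=\ln(\kappa^*(1-\alpha)/\alpha)$ is achievable with pure privacy (Theorem 3.6). This is smaller than $\ln(2\kappa/\alpha)$ for every partition allowed in [7]. If balls of radius $(c+1)r$ have at most $N$ points, the optimum $\varepsilon^*$ over all pure mechanisms satisfies

$$\kappa^*\,\frac{1-N\alpha}{\alpha}\;\le\;e^{\varepsilon^*}\;\le\;\kappa^*\,\frac{1-\alpha}{\alpha}.$$

With no assumption on the metric, $\alpha e^{\varepsilon^*}\to\kappa^*$ as $\alpha\to0$ (Corollary 3.8). This answers the question of [7] at low error.

**Instantiations (Section 4).** We compute $\kappa^*$ for every finite-dimensional norm. For $\ell_\infty$ this closes the factor $O(\log c)$ between the upper bound of [7] and its lower bound for partitions. We also bound $\kappa^*$ for doubling and minor-free metrics.

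**Space and probes (Section 5).** In normed spaces, as $k\to\infty$ and then $\alpha\to0$, the optimal number of bits per point is $\log_2(\kappa^*/\alpha)+o(1)$. For finite metrics we give a pure mechanism with few probes. We also determine the optimal privacy there when only the false-positive rate tends to zero.

**Constant error (Section 6).** A lower bound in terms of return probabilities of random walks gives the property A dichotomy. It also gives $\varepsilon\ge d/(10c^2)-O(1)$ in every $d$-dimensional norm, for $\alpha\le1/4$ and large $k$. This proves the $\Omega(d)$ bound of [7, Conjecture 7.3] for all norms, provided that $k$ and the domain are large enough. We do not characterize the constant-error optimum in general metrics (see Example 3.9).

| Space | Regime | Optimal pure $\varepsilon$ | Reference |
|---|---|---|---|
| any | all $\alpha$ | $\le\ln(2\kappa/\alpha)$ | [7] |
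| any | all $\alpha$ | $\le\ln(\kappa^*(1-\alpha)/\alpha)$ | Theorem 3.6 |
| any with $\kappa^*<\infty$ | $\alpha\to0$ | $\ln(\kappa^*/\alpha)+o(1)$ | Corollary 3.8 |
| $d$-dimensional norm | $\alpha\to0$ | $d\ln\frac{c+1}{c-1}+\ln\frac1\alpha+o(1)$ | Theorem 4.1 |
| $d$-dimensional norm | $\alpha\le1/4$, large $k$ | $\ge d/(10c^2)-O(1)$ | Corollary 6.3 |
| bounded degree, property A | $c\to\infty$ | $\to\ln\frac{1-\alpha}{\alpha}$ | Theorem 6.6 |
| bounded degree, no property A | fixed $\alpha$, any $c$, unbounded $k$ | $\Theta(r)$ | Theorem 6.6 |

Table 1: Summary of results. The lower bounds apply to arbitrary mechanisms.

### 1.4 Related work

**Private set representations.** The problem and the partition framework come from [7]. Dropping each point with probability $\alpha/(1-\alpha)$ is a device of [23]. Private near-neighbor counting is studied in [2].

**Covers and partitions.** Fractional covers relax the sparse covers of Awerbuch and Peleg [4]. Sampling a cover from a random partition is standard; see [8]. Known sparse covers [11] already have overlap exponential in $d/c$ for large $c$, with an extra factor polynomial in $d$. What is new for norms is the exact value and its optimality against all mechanisms. Our lower bound on $\kappa^*$ for norms adapts the Brunn–Minkowski argument that Vander Woude et al. [26] use for partitions.

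**Privacy techniques.** Our low-error converse is a packing argument in the tradition of [14]. Fractional chromatic numbers were linked to pure private learning in [1]. Correlation inequalities were used in privacy, for correlated inputs, in [12]. Random unions of sets conditioned to cover given points appear in stochastic geometry [17]. Our compression step is minimal random coding [16], which was applied to private mechanisms in [24].

**Lower bounds from expansion.** Expansion underlies the cell-probe bounds of [22], and counting large eigenvalues by a trace follows [3]. For $\ell_\infty$, a bound of order $d/c^2$ is classical for two-party communication [5]. Graph classes with small distance sketches are studied in [10]. Property A is due to Yu [27], and we use Elek's characterization of it [9].

### 1.5 Organization

After the definitions in Section 2, Section 3 proves the main theorem and Section 4 evaluates $\kappa^*$. Section 5 treats space and probes, and Section 6 treats constant error. Section 7 lists what remains open.

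## 2 Preliminaries

Fix a metric space $(U,\operatorname{dist})$ and parameters $r>0$, $c>1$ and $\alpha\in(0,1/2)$. Balls $B(u,\rho)$ are closed, and $B_V(u,\rho)=V\cap B(u,\rho)$. Two finite sets are *neighbours* if one is obtained from the other by adding a point.

**Definition 2.1 (Representation [7]).** An $(\varepsilon,\delta)$-private $(c,r,\alpha)$-*representation* maps each $S\subseteq U$ with $|S|\le k$ to a random release $\Pi$ with law $P_S$. The release determines a set of *accepted* queries. We require:

1. *Completeness.* Each $q$ within distance $r$ of a point of $S$ is rejected with probability at most $\alpha$.
2. *Soundness.* Each $q$ farther than $cr$ from all points of $S$ is accepted with probability at most $\alpha$.
3. *Privacy.* $P_S(E)\le e^\varepsilon P_{S'}(E)+\delta$ for all neighbours $S,S'$ and all events $E$.

The representation is *pure* if $\delta=0$. Let $\varepsilon_k^*(\alpha)$ be the infimum of $\varepsilon$ over pure representations, and let $\varepsilon^*(\alpha)=\sup_k\varepsilon_k^*(\alpha)$.

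Releases may lie in any measurable space. A representation *uses $s$ bits* if $\Pi=(\omega,J)$, where $J\in\{0,1\}^s$ and the law of $\omega$ does not depend on $S$. The shared randomness $\omega$ plays the role of the fully random hash functions in [7, 23]. All probabilities include the draw of $\omega$.

**Fact 2.2 (Harris [15]).** Under a product measure on $\{0,1\}^n$, increasing events $E,F$ satisfy $\Pr[E\cap F]\ge\Pr[E]\Pr[F]$.

## 3 The Fractional Framework

### 3.1 Fractional covers and the fractional straddle number

**Definition 3.1.** Let $V\subseteq U$ be finite and nonempty. For $u\in V$ put

$$\mathcal A_u=\{R\subseteq V:\;B_V(u,r)\subseteq R\subseteq B_V(u,cr)\}.$$

A *weighting* $\mu$ assigns a nonnegative number to each subset of $V$. Its *load* at $q$ is $\sum_{R\ni q}\mu(R)$. It is a *fractional cover* if $\mu(\mathcal A_u)\ge1$ for all $u\in V$. Let $\kappa^*(V)$ be the least possible maximum load of a fractional cover. The *fractional straddle number* of $U$ is $\kappa^*=\sup_V\kappa^*(V)$.

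Clearly $\kappa^*(V)\ge1$. Intersecting the sets of a cover with a subset of $V$ shows that $\kappa^*(V)$ is monotone in $V$. So $\kappa^*=\kappa^*(U)$ when $U$ is finite.

**Lemma 3.2 (Relaxation).** *If $U$ has a partition into cells of diameter at most $(c-1)r$ such that each $r$-ball meets at most $\kappa$ cells, then $\kappa^*\le\kappa$.*

*Proof.* For each cell $C$ meeting $V$, add weight $1$ to $R_C=\{q\in V:B(q,r)\cap C\ne\emptyset\}$. By the triangle inequality, $R_C\in\mathcal A_u$ for all $u\in C\cap V$. Every load is at most $\kappa$. □

### 3.2 The construction

Fix a finite $V$ and a number $K\ge\kappa^*(V)$. Take a fractional cover $\mu$ with loads at most $K$, and add weight to singletons until every load equals $K$. Let $Q$ be the law of independent bits $(X_R)_{R\subseteq V}$ with

$$Q(X_R=0)=(1-\alpha)^{\mu(R)/K}.$$

Let $E_u$ be the event that $X_R=1$ for some $R\in\mathcal A_u$. Let $F_q$ be the event that $X_R=1$ for some $R\ni q$. Both events are increasing. For $Y\subseteq V$, write $Q_Y$ for $Q$ conditioned on $\bigcap_{u\in Y}E_u$, which has positive probability.

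**Algorithm 1** (input $S\subseteq V$)

1. Drop each point of $S$ independently with probability $\zeta=\alpha/(1-\alpha)$. Call the remaining set $Y$.
2. Draw $X$ from $Q_Y$.
3. Release $\bigcup\{R:X_R=1\}$ as the accepted set.

### 3.3 Analysis

**Lemma 3.3 (The noise).** *For all $q,u\in V$, we have $Q(F_q)=\alpha$ and $Q(E_u)\ge\alpha/K$.*

*Proof.* The load at $q$ is $K$, so $1-Q(F_q)=1-\alpha$. Also $1-Q(E_u)\le(1-\alpha)^{1/K}\le1-\alpha/K$, by Bernoulli's inequality and $K\ge1$. □

**Lemma 3.4 (Privacy).** *Algorithm 1 is purely private with $e^\varepsilon=K(1-\alpha)/\alpha$.*

*Proof.* It suffices to treat the law $P_S=\mathbb E_Y Q_Y$ of $X$. Let $u\notin S$ and $Y\subseteq S$. Fact 2.2 and Lemma 3.3 give $Q_Y(E_u)\ge Q(E_u)\ge\alpha/K$. Hence, as measures,

$$Q_{Y\cup\{u\}}=Q_Y(\,\cdot\mid E_u)\le\frac K\alpha\,Q_Y.$$

Since $P_{S\cup\{u\}}=\zeta P_S+(1-\zeta)\,\mathbb E_YQ_{Y\cup\{u\}}$, we obtain

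$$\zeta P_S\;\le\;P_{S\cup\{u\}}\;\le\;K\Big(\zeta+\frac{1-\zeta}{\alpha}\Big)P_S.$$

Both $1/\zeta$ and $\zeta+(1-\zeta)/\alpha$ equal $(1-\alpha)/\alpha$. □

**Lemma 3.5 (Utility).** *Algorithm 1 is sound and complete with error $\alpha$.*

*Proof.* Suppose $q$ is farther than $cr$ from every point of $S$. Then no set admissible for a point of $S$ contains $q$. So $F_q$ and the conditioning event depend on disjoint sets of bits, and $Q_Y(F_q)=\alpha$.

Suppose instead that $\operatorname{dist}(q,u)\le r$ for some $u\in S$. If $u\in Y$, then $E_u$ holds and $q$ is accepted. If $u\notin Y$, Fact 2.2 still gives $Q_Y(F_q)\ge\alpha$. The rejection probability is therefore at most $\zeta(1-\alpha)=\alpha$. □

**Theorem 3.6 (Main upper bound).** *Every metric space with $\kappa^*<\infty$ has a pure $(c,r,\alpha)$-representation, defined on all finite sets, with*

$$\varepsilon=\ln\frac{\kappa^*(1-\alpha)}{\alpha}.$$

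*Proof.* For finite $U$ this follows from Lemmas 3.4 and 3.5. In general, let $P_S^V$ be the law of the accepted set of Algorithm 1 on $V\supseteq S$, with $K=\kappa^*$. Fix an ultrafilter on the finite subsets of $U$ that contains $\{V:V\supseteq W\}$ for every finite $W$. For each cylinder event $E\subseteq\{0,1\}^U$, let $P_S(E)$ be the limit of $P_S^V(E)$ along the ultrafilter.

These finite-dimensional distributions are consistent, so Kolmogorov's theorem extends $P_S$ to the product $\sigma$-algebra. The error bounds concern single coordinates and pass to the limit. The inequality $P_S(E)\le e^\varepsilon P_{S'}(E)$ holds for cylinder events, and hence for all events by the monotone class theorem. □

For infinite $U$ this release is an infinite object. Theorem 5.1 compresses it.

### 3.4 A matching lower bound

For finite $V$, put $N(V)=\max_{u\in V}|B_V(u,(c+1)r)|$. The *components* of a subset of $V$ are its connected components when points at distance at most $r$ are joined.

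**Theorem 3.7 (Main lower bound).** *For every finite nonempty $V\subseteq U$, every $(\varepsilon,\delta)$-private $(c,r,\alpha)$-representation with $k\ge1$ satisfies*

$$\alpha e^\varepsilon\;\ge\;\kappa^*(V)\,\big(1-N(V)\alpha-\delta\big).$$

*Proof.* Let $A$ be the set of accepted points of $V$, and take $S=\{u\}$ with $u\in V$. By a union bound, with probability at least $1-N(V)\alpha$, the set $A$ contains $B_V(u,r)$ and contains no $q$ with $cr<\operatorname{dist}(u,q)\le(c+1)r$.

On this event, the component of $A$ containing $u$ includes $B_V(u,r)$. It also lies in $B_V(u,cr)$, because a chain with steps of length at most $r$ cannot jump over the excluded annulus. Thus

$$P_{\{u\}}(A\text{ has a component in }\mathcal A_u)\ge1-N(V)\alpha.\tag{1}$$

Define $\mu(R)=P_\emptyset(R\text{ is a component of }A)$. Components are disjoint, so the load at $q$ is $P_\emptyset(q\in A)\le\alpha$. Privacy and (1) give $\mu(\mathcal A_u)\ge e^{-\varepsilon}(1-N(V)\alpha-\delta)$ for every $u$. If this number is positive, dividing $\mu$ by it gives a fractional cover, and the claim follows. Otherwise the claim is trivial. □

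**Corollary 3.8 (The optimum at low error).** *For every metric space and every $k\ge1$,*

$$\lim_{\alpha\to0}\alpha e^{\varepsilon_k^*(\alpha)}=\lim_{\alpha\to0}\alpha e^{\varepsilon^*(\alpha)}=\kappa^*\in[1,\infty].$$

*If all balls of radius $(c+1)r$ have at most $N$ points and $N\alpha\le1/2$, then Theorem 3.6 is optimal among pure mechanisms to within an additive $2N\alpha$.*

*Proof.* Theorem 3.6 bounds the upper limits. For the lower limits, fix $V$ in Theorem 3.7, let $\alpha\to0$, and then take the supremum over $V$. For the last claim, take the supremum first and use $-\ln(1-x)\le2x$ on $[0,1/2]$. □

**Example 3.9 (A condition on $N\alpha$ is needed).** Take a star with $N\ge3$ vertices and unit edges, with $r=1$ and $c<2$. Each vertex has exactly one admissible set. These sets are distinct and all contain the centre, so $\kappa^*=N$.

Now release each membership bit and the bit "$S\ne\emptyset$", flipping each independently with probability $\alpha/2$. Accept a leaf if its bit or the centre's bit is on, and accept the centre if the last bit is on. The error is at most $\alpha$. One point affects at most two bits, so $\alpha e^\varepsilon\le4/\alpha$. This is much smaller than $\kappa^*$ once $N\alpha$ is large.

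## 4 Instantiations

### 4.1 Normed spaces

**Theorem 4.1.** *For every norm on $\mathbb R^d$ and every $c>1$,*

$$\kappa^*=\Big(\frac{c+1}{c-1}\Big)^d.$$

*Proof.* Scale so that $r=1$, and let $B$ be the unit ball.

*Upper bound.* Put $a=(c+1)/2$ and $b=(c-1)/2$. For nonempty $R\subseteq V$, set

$$\mu(R)=\frac{\operatorname{vol}\{x:V\cap B(x,a)=R\}}{\operatorname{vol}(bB)}.$$

If $\|x-u\|\le b$, then $B(u,1)\subseteq B(x,a)\subseteq B(u,c)$. So $\mu$ is a fractional cover, and each load equals $(a/b)^d$.

*Lower bound.* Fix $0<h<1/4$. Let $\Lambda$ be a scaled integer lattice whose centred fundamental cube $D$ lies in $hB$. Let $V$ be the part of $\Lambda$ in a large box, and let $V^\circ=\{u\in V:\Lambda\cap B(u,1)\subseteq V\}$. For $R\subseteq V$, put $I_R=\{u\in V^\circ:R\in\mathcal A_u\}$, and suppose $I_R\neq\emptyset$.

For distinct $u,v\in I_R$, choose a lattice point $w$ within $h$ of $v+(1-h)\frac{v-u}{\|v-u\|}$. Then $\|w-v\|\le1$, so $w\in R$ and hence $\|w-u\|\le c$. It follows that $\|v-u\|\le c-1+2h$.

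The set $I'=I_R+D$ therefore has diameter at most $2\rho$, where $\rho=(c-1+4h)/2$. Since $I'-I'\subseteq2\rho B$, the Brunn–Minkowski inequality gives $\operatorname{vol}(I')\le\operatorname{vol}(\rho B)$.

Rounding a point of $I'+(1-2h)B$ to the lattice gives a point within distance $1$ of $I_R$. Hence $I'+(1-2h)B\subseteq R+D$. Applying Brunn–Minkowski again,

$$\frac{|R|}{|I_R|}\ge\Gamma:=\Big(1+\frac{1-2h}{\rho}\Big)^d.$$

So a fractional cover with loads at most $K$ satisfies

$$K|V|\ge\sum_R\mu(R)|R|\ge\Gamma\sum_R\mu(R)|I_R|\ge\Gamma|V^\circ|.$$

Let the box grow, and then let $h\to0$. □

At $c=2d+1$ this gives $\varepsilon<1+\ln\frac{1-\alpha}{\alpha}$ in every norm. The bound of [7] for $\ell_\infty$ at the same $c$ is $\ln(d+1)+\ln(2/\alpha)$.

### 4.2 Doubling and minor-free metrics

We use the following padded decompositions.

**Fact 4.2 ([11], [8, Theorem 2]).** There are absolute constants $C,\gamma_0>0$ with the following property. Let $\lambda\ge2$, and consider a finite metric that is $\lambda$-doubling or is the path metric of a weighted $K_\lambda$-minor-free graph. For each $D>0$ it has a random partition into parts of diameter at most $D$ in which, for $\gamma\le\gamma_0$, each ball of radius $\gamma D$ lies in one part with probability at least $\lambda^{-C\gamma}$.

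**Corollary 4.3.** *For $c\ge1/\gamma_0$, every $\lambda$-doubling metric and every finite weighted $K_\lambda$-minor-free graph has $\varepsilon^*(\alpha)\le O(\ln\lambda)/c+\ln\frac{1-\alpha}{\alpha}$.*

*Proof.* Take $D=cr$ and $\mu(R)=\lambda^{C/c}\Pr[R\text{ is a part}]$. This is a fractional cover with loads $\lambda^{C/c}$. Finite subsets of a $\lambda$-doubling space are $\lambda^2$-doubling, which covers the infinite case. Apply Theorem 3.6. □

## 5 Space and Probes

### 5.1 Compressing the release

**Theorem 5.1.** *Let $0<\delta<1/2-\alpha$. Any pure $\varepsilon$-private $(c,r,\alpha)$-representation for sets of size at most $k$ yields an $(\varepsilon,\delta)$-private $(c,r,\alpha+\delta)$-representation using $s=\lceil(k+2)\varepsilon\log_2e+2\log_2(1/\delta)\rceil$ bits.*

*Proof.* By group privacy, $w=dP_S/dP_\emptyset$ takes values in $[e^{-k\varepsilon},e^{k\varepsilon}]$. Let $L=2^s$, let $\omega_1,\dots,\omega_L$ be independent samples from $P_\emptyset$, and put $Z=\frac1L\sum_jw(\omega_j)$. Choose $J=j$ with probability $w(\omega_j)/(LZ)$, and answer queries from $\omega_J$.

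Compare this with an ideal experiment in which $J$ is uniform, $\omega_J\sim P_S$, and the other entries have law $P_\emptyset$. The ideal experiment post-processes the original release, so it is $\varepsilon$-private and has error at most $\alpha$.

Relative to $P_\emptyset^{\otimes L}$ times the uniform law, the two experiments have densities $w(\omega_J)/Z$ and $w(\omega_J)$. Their total variation distance is

$$\tfrac12\mathbb E|Z-1|\le\tfrac12\sqrt{e^{k\varepsilon}/L}\le\tfrac12\delta e^{-\varepsilon}.$$

This adds at most $\delta$ to the error. It adds at most $(1+e^\varepsilon)\delta e^{-\varepsilon}/2\le\delta$ to the privacy inequality. □

### 5.2 Space optimality

Let $h_2$ denote binary entropy.

**Theorem 5.2.** *Suppose $U$ contains arbitrarily many isometric copies of a finite set $V$ at mutual distances greater than $cr$. Write $N=N(V)$, and assume $N\alpha\le1/2$. Every $(c,r,\alpha)$-representation using $s$ bits, private or not, satisfies*

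$$s/k\ge(1-N\alpha)\log_2(\kappa^*(V)/\alpha)-h_2(N\alpha).$$

*Proof.* Over weightings with loads at most $1$, the maximum of $\min_u\mu(\mathcal A_u)$ is $1/\kappa^*(V)$. By the minimax theorem, some distribution $\rho$ on $V$ satisfies $\mathbb E_{u\sim\rho}\,\mu(\mathcal A_u)\le1/\kappa^*(V)$ for all such weightings.

Take $k$ groups of $L\ge2$ copies each. Independently in each group $j$, choose a uniform copy $i_j$ and a point $u_j\sim\rho$ in it. These points form $S$. By independence, $s\ge\sum_jI((i_j,u_j);\Pi)$.

Consider the event that the accepted part of copy $i_j$ has a component admissible for $u_j$. The proof of (1) shows that it has probability at least $1-N\alpha$.

Now resample $(i_j,u_j)$ independently of $\Pi$. The component probabilities in the resampled copy form a weighting with loads at most $\alpha+1/L$, since that copy contains a data point with probability $1/L$. The same event therefore has probability at most $(\alpha+1/L)/\kappa^*(V)$. By data processing for relative entropy,

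$$I((i_j,u_j);\Pi)\ge(1-N\alpha)\log_2\frac{\kappa^*(V)}{\alpha+1/L}-h_2(N\alpha).$$

Sum over $j$ and let $L\to\infty$. □

**Corollary 5.3.** *In a $d$-dimensional normed space, let $s_k(\alpha)$ be the least number of bits of a $(c,r,\alpha)$-representation, private or not. As $\alpha\to0$, both $\liminf_k s_k(\alpha)/k$ and $\limsup_k s_k(\alpha)/k$ equal*

$$\log_2\frac1\alpha+d\log_2\frac{c+1}{c-1}+o(1).$$

*Proof.* For the upper bound, apply Theorems 3.6 and 5.1 with $\delta=k^{-2}$ and initial error $\alpha-\delta$. For the lower bound, use translates of $V$ in Theorem 5.2, let $\alpha\to0$, and take the supremum over $V$. Theorem 4.1 gives the value. □

### 5.3 Few probes and tolerant covers

In this subsection $U$ is finite, and we allow the two error rates to differ. A smaller parameter is then available, because a point need not serve its whole ball at once.

**Definition 5.4.** A *$\beta$-cover* is a weighting $\mu$ together with, for each $u$, a probability distribution $\pi_u\le\mu$ on subsets of $B(u,cr)$, such that $\Pr_{R\sim\pi_u}[q\in R]\ge1-\beta$ for all $q\in B(u,r)$. The empty set is allowed. Let $\kappa_\beta$ be the least maximum load of a $\beta$-cover.

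We have $1-\beta\le\kappa_\beta\le\kappa_0=\kappa^*$. Mixing covers shows that $\kappa_\beta$ is convex in $\beta$, and hence continuous on $(0,1)$.

**Theorem 5.5.** *Let $\beta\in[0,1/2]$, $\eta\in(0,1/2)$ and $\ell=\ln(2/\eta)$. There is a pure representation with false-positive rate at most $\alpha$, false-negative rate at most $\beta+\eta$, and*

$$\varepsilon=\ln\max\{2\kappa_\beta\ell/\alpha,\;2/\eta\}.$$

*In expectation it uses $O(k\varepsilon)$ bits and at most $\kappa_\beta\ell$ table probes per query. For $\beta=0$ and $\eta=\alpha$, this gives $\varepsilon=\ln(2\kappa^*/\alpha)+\ln\ln(2/\alpha)$.*

*Proof.* Fix an optimal $\beta$-cover and put $p=\alpha/(2\kappa_\beta\ell)<1/2$. For each $R$, draw a Poisson process of rate $\ell$ on $[0,\mu(R)]$, and call its points $(R,t)$ *keys*. Hash the keys uniformly into $m=\lceil k/p\rceil$ buckets. The keys and hash values are the shared randomness.

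Switch on each bucket independently with probability $p$, and drop each point of $S$ with probability $\eta/2$. Each remaining point $u$ picks a uniform key among those with $t\le\pi_u(R)$, if there is one, and switches on its bucket. Accept $q$ if the bucket of some key with $R\ni q$ is on.

*Errors.* A point has an available key with probability $1-\eta/2$, and its chosen set then has law $\pi_u$. This gives the false-negative bound. A query probes at most $\kappa_\beta\ell$ keys in expectation. For a far query, no data point chooses any of these keys, so each probe succeeds with probability at most $p+k/m\le2p$. This gives the false-positive bound.

*Privacy.* Fix the shared randomness and the choices of the points of $S$. A new point does nothing with probability at least $\eta/2$. Forcing a bucket on has the same effect as conditioning its noise bit to be $1$, which multiplies probabilities by at most $1/p$. All likelihood ratios therefore lie in $[\eta/2,1/p]$.

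*Space.* If $j$ buckets are on, the table takes $\log_2\binom mj+O(\log m)$ bits. Since $\mathbb Ej\le2k+1$, Jensen's inequality bounds the expectation by $O(k\log(1/p))$. □

**Theorem 5.6.** *Fix a finite $U$, $k\ge1$ and $\beta\in(0,1/2)$. The optimal pure $\varepsilon$ at false-positive rate $\alpha$ and false-negative rate $\beta$ satisfies $\alpha e^\varepsilon\to\kappa_\beta$ as $\alpha\to0$.*

*Proof.* *Lower bound.* View each $P_S$ as a law on accepted sets. Put $\mu=e^\varepsilon P_\emptyset$ on nonempty sets and $\mu(\emptyset)=1$. Obtain $\pi_u$ from $P_{\{u\}}$ by replacing each set not contained in $B(u,cr)$ with $\emptyset$. This moves mass at most $\alpha|U|$, so $\kappa_{\beta+\alpha|U|}\le\alpha e^\varepsilon$.

*Upper bound.* Take an optimal $(\beta-\sqrt\alpha)$-cover, with maximum load $K$ and total weight $Z$. Truncating the weights at $1$, we may assume $Z\le2^{|U|}$. Define $x$ by $x/(1-x)=\alpha Z/K$. The noise is a list of $G$ independent sets with law $\mu/Z$, where $\Pr[G=j]=(1-x)x^j$. Each $u\in S$ adds a sample from $\pi_u$ with probability $1-\sqrt\alpha$. Release the union of all these sets.

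The false-positive rate is at most $\mathbb E[G]K/Z=\alpha$, and the false-negative rate is at most $\beta$. Inserting a sample from $\pi_u$ at a uniform position in the noise multiplies the probability of a nonempty list $(R_1,\dots,R_j)$ by

$$\frac{Z}{xj}\sum_{i=1}^j\frac{\pi_u(R_i)}{\mu(R_i)}\le\frac Zx=Z+\frac K\alpha.$$

The contributions of the other points are post-processing. Hence $e^\varepsilon\le\max\{\alpha^{-1/2},\,Z+K/\alpha\}$. Continuity of $\kappa_\beta$ completes both bounds. □

## 6 Constant Error

At constant error, Theorem 3.7 gives little for large $V$. We instead feed the mechanism many random points and smooth its accepted set by a random walk. The smoothed function must be large at the data and small on average. If the walk has few large eigenvalues, their eigenvectors cannot fit that many random points. The remaining part of the function is large only on a small set, and privacy limits how often the data can lie there.

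### 6.1 A spectral lower bound

**Theorem 6.1.** *Let $V\subseteq U$ be finite, and put $M=\max_{q\in V}|B_V(q,cr)|$. Let $T$ be a symmetric stochastic matrix on $V$ with $T(u,q)=0$ whenever $\operatorname{dist}(u,q)>r$. For an integer $t\ge1$, put $\tau=\operatorname{tr}(T^{2t})/|V|$. Every $(\varepsilon,\delta)$-private $(c,r,\alpha)$-representation with $k\ge|V|$ and $g:=1-2\alpha-\delta>0$ satisfies*

$$\alpha e^\varepsilon\ge\frac{g^2}{54}\Big(\frac{g^3\alpha}{256M\tau}\Big)^{1/t}.$$

*Proof.* Define $\theta>0$ by $\theta^{2t}=256M\tau/(g^3\alpha)$. We must show that $\alpha e^\varepsilon\ge g^2/(54\theta^2)$. Theorem 3.7 for a single point gives $\alpha e^\varepsilon\ge g$, so we may assume $\theta<1$.

Since $\tau\ge1/|V|$, the number $x=g\alpha|V|/(2M)$ is then at least $1$. Put $n=\lfloor x\rfloor\ge x/2$. Let $H$ be the span of the eigenvectors of $T$ whose eigenvalues exceed $\theta$ in absolute value. Then

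$$m:=\dim H\le|V|\tau\theta^{-2t}=g^2x/128\le g^2n/64.$$

*Step 1 (a random input).* Norms and means $\langle\cdot\rangle$ refer to the uniform probability on $V$. Draw $u_1,\dots,u_n$ uniformly and independently, let $S=\{u_1,\dots,u_n\}$, and let $a:V\to\{0,1\}$ indicate acceptance. A fixed query is within $cr$ of $S$ with probability at most $nM/|V|$. Soundness and completeness therefore give

$$\mathbb E\|a\|^2=\mathbb E\langle a\rangle\le\alpha':=\alpha+g\alpha/2,\qquad\mathbb E\,(Ta)(u_i)\ge1-\alpha.$$

Write $Ta=f+h$ with $f\in H$ and $h\perp H$, so that $\|f\|\le1$ and $\|h\|\le\theta\|a\|$. Let $\psi$ clip real numbers to $[0,1]$. Pointwise,

$$Ta\le\psi(f)+\min(1,|h|),\qquad\psi(f)\le Ta+|h|.\tag{2}$$

*Step 2 (large eigenvalues).* Let $\phi(u)\in\mathbb R^m$ list the values at $u$ of an orthonormal basis of $H$, and let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle [20, Theorem 4.12] give

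$$\mathbb E\sup_{f'\in H,\ \|f'\|\le1}\Big(\frac1n\sum_i\psi(f'(u_i))-\langle\psi(f')\rangle\Big)\le2\,\mathbb E\Big|\frac1n\sum_i\sigma_i\phi(u_i)\Big|\le2\sqrt{\frac mn}\le\frac g4.$$

Together with the second inequality in (2), this yields

$$\mathbb E\,\frac1n\sum_i\psi(f(u_i))\le\alpha'+\theta\sqrt{\alpha'}+g/4.\tag{3}$$

*Step 3 (small eigenvalues).* Fix $i$. Define $h^-$ as we defined $h$, but from a release on $\{u_j:j\ne i\}$. Then $h^-$ is independent of $u_i$, and $\mathbb E\|h^-\|^2\le\theta^2\alpha'$.

For each fixed sample, the two inputs are equal or neighbouring. Privacy and Markov's inequality therefore give

$$\Pr[|h(u_i)|>y]\le e^\varepsilon\Pr[|h^-(u_i)|>y]+\delta\le e^\varepsilon\theta^2\alpha'/y^2+\delta.$$

Since $\int_0^1\min(1,b/y^2)\,dy\le2\sqrt b$ for $b\ge0$,

$$\mathbb E\min(1,|h(u_i)|)\le2\theta\sqrt{e^\varepsilon\alpha'}+\delta.\tag{4}$$

*Step 4 (summation).* Averaging the first inequality in (2) over the sample and using (3) and (4),

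$$1-\alpha\le\alpha'+g/4+\delta+3\theta\sqrt{e^\varepsilon\alpha'}.$$

Now $\alpha'\le\alpha+g/4$ and $\alpha'\le3\alpha/2$. Hence $g/2\le3\theta\sqrt{3\alpha e^\varepsilon/2}$, which is the claim. □

For example, take a $\Delta$-regular graph of girth greater than $2t$, with $r=1$ and $T$ the simple random walk. Kesten's bound for the regular tree [18] gives $\tau\le(4/\Delta)^t$, and $M\le(\Delta+1)^c$. Once the girth is large enough, Theorem 6.1 yields $\alpha e^\varepsilon\ge g^2\Delta/432$. Weighting the unit balls gives $\kappa^*\le\Delta+1$. So on these graphs Theorem 3.6 is optimal up to an additive constant, even at fixed error and for any fixed $c$.

### 6.2 Every norm

**Fact 6.2 (Bobkov and Chistyakov [6], order $2$).** If $p$ is a square-integrable probability density on $\mathbb R^d$, then $\int(p^{*t})^2\le(e/(2t))^{d/2}\int p^2$ for every integer $t\ge1$.

**Corollary 6.3.** *Fix a norm on $\mathbb R^d$, $c>1$ and $\alpha,\delta\le1/4$. For all sufficiently large $k$, every $(\varepsilon,\delta)$-private $(c,r,\alpha)$-representation has $\varepsilon\ge d/(10c^2)-O(1)$, with an absolute implied constant. The same holds on a sufficiently large box.*

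*Proof.* Let $r=1$, and let $p$ be the uniform density on the unit ball $B$. Let $\nu$ be uniform on $\Lambda\cap B$, where $\Lambda=h\mathbb Z^d$. Take $V$ to be the part of $\Lambda$ in a box. Let $T$ take a step with law $\nu$, staying in place if the step would leave $V$. This matrix is symmetric and stochastic, and $M\le|\Lambda\cap cB|$.

As the box grows, $\tau\to\nu^{*2t}(0)$. As $h\to0$, counting lattice points in convex bodies gives

$$|\Lambda\cap cB|\,\nu^{*2t}(0)\to\operatorname{vol}(cB)\int(p^{*t})^2\le\Big(\frac{ec^2}{2t}\Big)^{d/2},$$

where the inequality is Fact 6.2. Choose $t=\lceil e^2c^2/2\rceil$, so that $4\le t\le5c^2$. Some finite $V$ then has $M\tau\le2e^{-d/2}$. Since $g\ge1/4$, Theorem 6.1 gives $\varepsilon\ge\frac d{2t}+\frac34\ln\frac1\alpha-O(1)$. □

### 6.3 A dichotomy for bounded-degree graphs

Let $G$ be an infinite connected graph of maximum degree $\Delta$, with its path metric. In this subsection $r$ is a positive integer.

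**Definition 6.4 (Property A [27, 21]).** The graph $G$ has *property A* if for every $\eta>0$ there are a number $D$ and probability distributions $f_x$ supported in $B(x,D)$, one for each vertex $x$, with $\|f_x-f_y\|_1\le\eta$ for all adjacent $x,y$.

Cayley graphs of amenable and of hyperbolic groups have property A. Graphs containing an expander family do not.

**Fact 6.5 (Elek [9, Theorem 1]).** If $G$ lacks property A, there is $\eta>0$ with the following property. For every $n$, some nonempty finite subgraph $L$ has at least $\eta|E|$ edges leaving each $E\subseteq V(L)$ with $|E|\le n$.

**Theorem 6.6 (Dichotomy).** *Fix $\alpha\in(0,1/2)$.*

1. *If $G$ has property A, then for every $r$, $\ \lim_{c\to\infty}\varepsilon^*(\alpha)=\ln\frac{1-\alpha}{\alpha}$.*
2. *Otherwise there is $\gamma>0$, depending only on $G$, such that for all $r$ and $c$,*

$$\gamma r+\ln\frac{(1-2\alpha)^2}{54\alpha}\;\le\;\varepsilon^*(\alpha)\;\le\;r\ln(\Delta+1)+\ln\frac{1-\alpha}{\alpha}.$$

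*Proof.* (1) Take $\eta$, $D$ and $f_x$ as in Definition 6.4, and a finite set $V$ of vertices. For a vertex $z$ and $y>0$, put $R_{z,y}=\{q\in V:f_q(z)\ge y\}$. Weight the nonempty sets among these by counting measure in $z$ and Lebesgue measure in $y$. Every load equals $1$.

If $y\le\min_{q\in B(u,r)}f_q(z)$, then $B_V(u,r)\subseteq R_{z,y}\subseteq B(z,D)\subseteq B(u,2D)$. So for $cr\ge2D$,

$$\mu(\mathcal A_u)\ge\sum_z\min_{q\in B(u,r)}f_q(z)\ge1-\sum_{q\in B(u,r)}\|f_q-f_u\|_1\ge1-(\Delta+1)^rr\eta.$$

Since $\eta$ is arbitrary, $\kappa^*\to1$ as $c\to\infty$. Theorem 3.6 gives the upper bound, and Theorem 3.7 for a single point gives the lower bound.

(2) Giving each $r$-ball weight $1$ shows that $\kappa^*\le(\Delta+1)^r$, which proves the upper bound.

For the lower bound, fix $t$ and take $L$ from Fact 6.5 with $n=(\Delta+1)^{2rt}$. Let $f$ be a function on $V(L)$ supported on at most $n$ vertices. Integrating over the level sets of $f^2$ and then using Cauchy–Schwarz,

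$$\eta\sum_xf(x)^2\le\sum_{xy\in E(L)}|f(x)^2-f(y)^2|\le\Big(2\Delta\sum_xf(x)^2\sum_{xy\in E(L)}(f(x)-f(y))^2\Big)^{1/2}.$$

Let $W=I-\mathcal L/(2\Delta)$, where $\mathcal L$ is the Laplacian of $L$. This matrix is symmetric, stochastic and positive semidefinite. By the last display, its principal submatrices of order at most $n$ have norm at most $1-\gamma/2$, where $\gamma=\eta^2/(2\Delta^2)$.

All walks of length $2rt$ from a vertex $x$ stay in a ball with at most $n$ vertices. Hence $W^{2rt}(x,x)\le(1-\gamma/2)^{2rt}\le e^{-\gamma rt}$. Apply Theorem 6.1 with $V=V(L)$ and $T=W^r$. Since $M\le(\Delta+1)^{cr}$,

$$\alpha e^{\varepsilon^*(\alpha)}\ge\frac{g^2}{54}\,e^{\gamma r}\Big(\frac{g^3\alpha}{256(\Delta+1)^{cr}}\Big)^{1/t},\qquad g=1-2\alpha.$$

Let $t\to\infty$. □

*Remark 6.7.* Partitions of bounded width can keep $\kappa$ bounded over all radii only when $G$ has finite asymptotic dimension. The Cayley graph of $\mathbb Z\wr\mathbb Z$ has property A and infinite asymptotic dimension [21]. On it, the bound $\ln(2\kappa/\alpha)$ is unbounded in $r$ for every choice of $c=c(r)$. For large enough $c(r)$, Theorem 3.6 stays arbitrarily close to randomized response.

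## 7 Conclusion and Open Problems

At low error, the fractional straddle number determines the optimal pure privacy parameter of every metric space. At constant error, property A determines which bounded-degree graphs allow a bounded parameter at all radii. Three questions remain.

**Efficient sampling.** We do not know how to sample the conditioned measure of Algorithm 1 efficiently in general. Theorem 5.5 avoids the conditioning on finite metrics, at an additive cost of $\ln\ln(2/\alpha)+O(1)$.

**Pure compression.** Theorem 5.1 preserves $\varepsilon$ but needs $\delta>0$. Can the same privacy parameter and number of bits per point be attained with $\delta=0$?

**Constant error in general metrics.** Example 3.9 shows that $\kappa^*$ can overestimate the cost when $N\alpha$ is large. Is there a geometric parameter that determines it up to constant factors?
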